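# How Much Can Experience Replay Help? Tight Bounds for Blind and Prioritized Replay on Autoregressive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider least squares regression on a Gaussian autoregressive chain in $\mathbb R^d$ with relaxation time $\tau$. Bresler, Jain, Nagaraj, Netrapalli and Wu showed that uniform experience replay lowers the number of samples SGD needs to halve its bias from about $d\tau$ to about $d\sqrt\tau$. We determine, up to universal constants, the best that any replay schedule can do, as a function of the dimension, the relaxation time, the replay ratio and the largest allowed step size.

With one update per sample there are three regimes. If the step size stays away from the stability threshold, no schedule beats $d\sqrt\tau$, and prioritization is worth only a constant factor. Near the threshold, the best schedule that ignores the labels needs $\Theta(d\tau^{1/3})$ samples. A fixed riffle shuffle attains this rate and also improves the variance bound of uniform replay. Finally, near the threshold and for $d\ge\tau$, replaying the larger residual first from a buffer of two samples needs only $\Theta(d)$ samples, as with independent data.

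## 1 Introduction

Experience replay [2] deals with dependent data by changing the order in which samples reach the learner. The update rule itself is left alone, which is why the technique is so widely applicable. Its effect depends on the schedule. The usual choices are uniform sampling and prioritized replay [3], which favors samples with large residuals.

Bresler et al. [1] quantified the benefit of uniform replay on the Gaussian autoregressive (AR) chain. Their algorithm, SGD-ER, contracts the bias at rate about $1/(d\sqrt\tau)$ per sample when $d\gtrsim\tau^{14}$. Their lower bounds concern worst-case chains and plain SGD, and do not say whether another schedule is faster. Later work designed schedules for other purposes. Reverse replay removes the bias caused by correlated noise in system identification [4], and multiscale replay matches sample skipping without knowing the mixing time [5]. Prioritization has been analyzed through continuous-time models [6, 7] and a tabular example [8]. We know of no lower bound over all schedules for this chain, and of no schedule that improves on $\sqrt\tau$.

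Several of our ingredients come from iterative linear algebra. Over-relaxation is a classical source of acceleration [9], and the idea of composing two nearby reflections into a rotation also drives Grover's algorithm [10]. Largest-residual selection goes back to the relaxation method [11], which also allows reflections. Greedy Kaczmarz methods are analyzed in [12], and random reflections in [13]. These solvers concern a fixed system of constraints.

We ask two questions: 1) what is the fastest bias decay that replay alone can achieve, and 2) how much is gained by letting the schedule see the residuals? We answer both with matching bounds (Table 1).

The restriction to replay matters. The differences $X_{t+1}-\rho X_t$ of the chain are independent, so an algorithm that combines samples inside one update, as in [14, 15], is not subject to our lower bounds.

| Step size | Schedule | Lower/upper | Samples to halve the bias |
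|---|---|---|---|
| At most 1 | Uniform (SGD-ER) | Upper | $d\sqrt\tau$, [1] |
| At most 1 | Any | Lower | $d\sqrt\tau$, Theorem 1 |
| At most 2 | Any blind schedule | Lower | $d\tau^{1/3}$, Theorem 1 |
| At most 2 | Alternating or riffle | Upper | $d\tau^{1/3}$, Theorems 3, 4 |
| At most 2 | Any | Lower | $d+d^{2/3}\tau^{1/3}$, Theorem 1 |
| At most 2 | Larger residual first | Upper | $d+d^{2/3}\tau^{1/3}$, Theorem 3 |

**Table 1:** Results for one update per sample, without constants. Step sizes are normalized so that the stability threshold is 2.

### 1.1 Notation and Markov Chain Preliminaries

The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. Throughout, $d\ge8$. The chain is

$$X_1=G_1,\qquad X_{t+1}=\rho X_t+\epsilon G_{t+1},\qquad \rho=\sqrt{1-\epsilon^2},$$

with independent $G_t\sim\mathcal N(0,I/d)$. Put $\tau=\epsilon^{-2}$ and $x_t=X_t/\|X_t\|$. The mixing time used in [1] is of order $\tau\log d$.

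We can write $X_{t+h}=\rho^hX_t+\sqrt{1-\rho^{2h}}\,G$, with $G\sim\mathcal N(0,I/d)$ independent of the past. Here $1-\rho^{2h}\le h/\tau$, and $1-\rho^{2h}\ge h/(2\tau)$ when $h\le\tau$. Since $1-\rho^h\le\sqrt{1-\rho^{2h}}$,

$$\tfrac12\|x_{t+h}-x_t\|\le\frac{\|X_{t+h}-X_t\|}{\|X_t\|}\le\sqrt{\frac h\tau}\Big(1+\frac{\|G\|}{\|X_t\|}\Big).\tag{1}$$

Let $G_\perp$ be the projection of $G$ on a fixed hyperplane. The moments of the $\chi^2$ distribution and Markov's inequality give

$$\mathbb E\|G\|^4\le2,\quad \mathbb E\|G\|^{-2}\le\tfrac43,\quad \mathbb E\|G\|^{-4}\le3,\quad \mathbb P\big(\|G_\perp\|<\tfrac12\big)\le\tfrac{d}{4(d-3)}\le\tfrac25.\tag{2}$$

In particular,

$$\mathbb E\|x_{t+h}-x_t\|^4\le C(h/\tau)^2.\tag{3}$$

Call $X_t$ *typical* if $\frac12\le\|X_t\|\le2$. This fails with probability at most $2e^{-cd}$.

## 2 Problem Formulation and Main Results

The labels are $Y_t=\langle X_t,w^*\rangle+\xi_t$. The $\xi_t$ have mean zero and variance $\sigma^2$, and are independent of each other and of the chain. The excess loss of $w$ is $\|w-w^*\|^2/d$. An *update* on sample $t$ with step size $\eta$ is the normalized SGD step

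$$w\leftarrow w-\eta\,\mathrm{res}_t(w)\,x_t,\qquad \mathrm{res}_t(w)=\frac{\langle X_t,w\rangle-Y_t}{\|X_t\|}.\tag{4}$$

Without noise, it multiplies the error $u=w-w^*$ by $I-\eta x_tx_t^\top$. This map is nonexpansive exactly when $0\le\eta\le2$.

### 2.1 Problem Settings

Given $T$ samples, a *schedule* with replay ratio $r$ and margin $\delta$ starts at $w_0$ and makes at most $rT$ updates. Each update uses one of the samples and a step size in $[0,2-\delta]$.

- **Blind schedules** choose samples and step sizes using only the covariates and independent randomness. Uniform replay, reverse replay and reshuffling are blind.
- **Prioritized schedules** may also use the labels, in any way.

The *halving time* of a class is the least $T$ for which some schedule in the class has output $\hat w$ satisfying

$$\mathbb E\|\hat w-w^*\|^2\le\tfrac12\|w_0-w^*\|^2\quad\text{for every }w^*,\text{ when }\sigma=0.$$

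We denote the two halving times by $T_{\rm bl}$ and $T_{\rm pr}$. Our lower bounds allow the whole trajectory to be stored and inspected in advance. Our algorithms are streaming.

### 2.2 Main Results

**Theorem 1 (Sample complexity of replay).** There is a universal $d_0$ such that for all $d\ge d_0$, $\delta\in[0,1]$ and integers $1\le r\le\tau/4$,

$$T_{\rm bl}\asymp d\left[1+\sqrt{\frac{\tau\delta}{r}}+\Big(\frac{\tau}{r^2}\Big)^{1/3}\right],\qquad T_{\rm pr}\asymp d\left[1+\sqrt{\frac{\tau\delta}{r}}+\Big(\frac{\tau}{r^2d}\Big)^{1/3}\right].$$

For $r=1$, our contributions can be summarized as follows.

- The $d\sqrt\tau$ rate of SGD-ER is optimal among all schedules with a constant margin. The step size analyzed in [1] has margin 1 with high probability (Section 3).
- Prioritization gains more than a constant factor only when $\delta\ll\tau^{-1/3}$. At $\delta=0$ the gain is of order $\min(d,\tau)^{1/3}$. A buffer of two samples is optimal in every regime (Section 4).
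- A fixed reordering attains the optimal blind bias rate together with a variance term of order $\sigma^2(d/T+\tau d^2/T^2)$ (Section 5).

## 3 Lower Bounds for All Replay Schedules

All the lower bounds follow from one geometric fact: a path that moves only along sample directions must be long if it gets much closer to $w^*$.

**Theorem 2 (Path length).** Let $d\ge d_0$, and let $g=w_0-w^*\sim\mathcal N(0,I)$ be independent of the chain. Let $\hat w=w_0+\sum_{t\le T}\mu_tx_t$, where the $\mu_t$ are arbitrary random variables. If $\mathbb E\|\hat w-w^*\|^2\le d/2$, then

$$T\ge d/2\qquad\text{and}\qquad\mathbb E\sum_t|\mu_t|\ge c\,d^{3/2}\sqrt{\tau/T}.$$

The proof finds a vector close to $g$ that is nearly orthogonal to every sample. See Appendix A.

*Proof of the lower bounds in Theorem 1.* Average the halving condition over $g\sim\mathcal N(0,I)$. Let $\alpha_s$ and $\eta_s$ be the residual and step size of update $s$. Theorem 2 bounds the expected path length $\Lambda=\sum_s\eta_s|\alpha_s|$ from below. We bound it from above in three ways.

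1. The error never grows, so $|\alpha_s|\le\|g\|$ and $\mathbb E\Lambda\le2rT\sqrt d$.
2. Update $s$ lowers the squared error by $\eta_s(2-\eta_s)\alpha_s^2$. For $\delta>0$ this gives $\sum_s\eta_s^2\alpha_s^2\le2\|g\|^2/\delta$. By Cauchy–Schwarz, $\mathbb E\Lambda\le\sqrt{2rTd/\delta}$.
3. For a blind schedule, $\alpha_s=\langle v_s,g\rangle$ with $\|v_s\|\le1$ and $v_s$ independent of $g$. Hence $\mathbb E\Lambda\le2rT$.

Comparing with Theorem 2 gives, respectively,

$$T\ge cd\Big(\frac{\tau}{r^2d}\Big)^{1/3},\qquad T\ge cd\sqrt{\frac{\tau\delta}r},\qquad T\ge cd\Big(\frac\tau{r^2}\Big)^{1/3}.$$

Together with $T\ge d/2$, these are the claimed bounds. ∎

The same bounds hold for tail averaging, since any convex combination of the iterates has a representation with $\sum_t|\mu_t|\le\Lambda$.

## 4 Optimal Replay with a Buffer of Two Samples

The algorithm keeps every $k$-th sample and alternates between the two most recent ones. Its blind and prioritized versions differ in one binary choice per round.

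> **Algorithm 1: Alternating replay**
>
> **Require:** stride $k$, replay count $M$, margin $\gamma$, number of rounds $J$, initial point $w_0$.
>
> **For** $j=0,\dots,J-1$:
> 1. Let the buffer hold samples $jk+1$ and $(j+1)k+1$.
> 2. *Blind:* start with the older sample. *Prioritized:* start with the sample whose current $|\mathrm{res}|$ is larger.
> 3. Make $M$ updates with step size $2-\gamma$, alternating between the two samples.
>
> **Return** the last iterate $\hat w$.

**Theorem 3 (Alternating replay).** Let $1\le k\le\tau$, $M\ge2$ and $0<\gamma\le1$ satisfy $\gamma\le Mk/\tau\le3\gamma$. Assume $M^2k\ge\tau$ for the blind version, and $M^2k\ge\tau/d$ for the prioritized version. There is an event $\mathcal E$ of probability at least $1-2Je^{-cd}$ such that

$$\mathbb E\big[\|\hat w-w^*\|^2\mathbf 1_{\mathcal E}\big]\le2e^{-cJ/d}\|w_0-w^*\|^2+\frac{C\sigma^2d\tau}{k}.$$

**Remarks.**

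- For $d\ge\tau\ge4$, the prioritized version can use $k=M=2$ and step size $2-4/\tau$. Its bias then decays as $e^{-cT/d}$. Its noise floor is large, so it suits the phase in which bias dominates.
- The proof allows any step sizes $2-\gamma_s$ with $\gamma\le\gamma_s\le\min(1,2\gamma)$ that are determined by the buffer. For $\gamma\le\frac12$, this covers unnormalized SGD with constant step $2-\frac32\gamma$, on the further event that $|\|X_t\|^2-1|\le\gamma/4$ for all samples used.

**Proof Sketch (Proof in Appendix B).** The two samples make an angle of about $\theta=\sqrt{k/\tau}$. A round therefore acts in their plane roughly as a rotation through an angle of order $\phi=M\theta$, with damping $M\gamma\asymp\phi^2$ along the samples. If $\phi\gtrsim1$, it removes a constant fraction of the error in that plane.

If $\phi\ll1$, the direction of rotation matters. Starting with the larger residual selects the direction that *increases* the residuals. These increases accumulate over rounds, until the residual is about $\|u\|/(\phi\sqrt d)$. The damping then removes about $\|u\|^2/d$ per round.

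*Proof of the upper bounds in Theorem 1.* Let $\bar d=1$ in the blind case and $\bar d=d$ in the prioritized case. Take

$$k=\Big\lceil\max\big\{2,\ \sqrt{\tau\delta/r},\ (\tau/(r^2\bar d))^{1/3}\big\}\Big\rceil,\qquad M=rk,\qquad\gamma=\min(1,rk^2/\tau).$$

Each term of the maximum is at most $\sqrt{\tau/r}$, so $k\le\frac32\sqrt{\tau/r}\le\tau$. Thus $\delta\le\gamma\le Mk/\tau\le3\gamma$ and $M^2k\ge\tau/\bar d$. The algorithm uses $T=Jk+1$ samples and $JM\le rT$ updates.

Without noise the error cannot grow, even outside $\mathcal E$. The expected squared error is therefore multiplied by at most $2e^{-cJ/d}+2Je^{-cd}$. This is at most $\frac12$ for $J=\lceil Cd\rceil$ and $d\ge d_0$. ∎

## 5 Riffle Replay: Fast Bias Decay with Small Variance

Algorithm 1 discards samples, which is costly when the labels are noisy. In the blind case we can avoid this by alternating between the two halves of a block.

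Let $K$ and $A$ be sufficiently large universal integers. Let $N_0$ be the smallest power of two that is at least $K\tau^{1/3}$, and let $k_1$ be the largest power of two that is at most $\tau/K$. Then $N_0\le k_1$ whenever $\tau$ exceeds a universal constant $\tau_0$.

> **Algorithm 2: Riffle replay**
>
> **Require:** number of samples $T$, initial point $w_0$.
>
> **One block at scale $N$:** Set $k=\min(N,k_1)$, $\omega=\tau/(kN)$ and $\eta=2\omega/(1+\omega)$. Read the next $k$ samples $t,\dots,t+k-1$. Update once on each, with step size $\eta$, in the order
> $$t,\quad t+\tfrac k2,\quad t+1,\quad t+\tfrac k2+1,\quad\dots$$
>
> 1. Process $N_0\lfloor T/(2N_0)\rfloor$ samples at scale $N_0$.
> 2. For $i=1,2,\dots$, process $AdN_i$ samples at scale $N_i=2^iN_0$, as long as $\sum_{j=1}^iAdN_j\le T/2$.
>
> **Return** the last iterate $\hat w$.

**Theorem 4 (Riffle replay).** For $\tau\ge\tau_0$, there is an event $\mathcal E$ of probability at least $1-2Te^{-cd}$ such that the excess loss satisfies

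$$\frac1d\,\mathbb E\big[\|\hat w-w^*\|^2\mathbf 1_{\mathcal E}\big]\le\frac2d\exp\Big(-\frac{cT}{d\tau^{1/3}}\Big)\|w_0-w^*\|^2+C\sigma^2\Big(\frac dT+\frac{\tau d^2}{T^2}\Big).$$

The bias bound for SGD-ER starts to decay at $T\approx d\sqrt\tau$. From that point on, our variance term is at most a constant times its variance term $\sigma^2d\sqrt\tau/T$. For $T\ge d\tau$, ours has the order $\sigma^2d/T$ of independent data. The dimension only needs to exceed $C\log T$. See Appendix C for the proof.

## 6 Conclusion

On the Gaussian AR chain in high dimension, the best replay schedule is slower than SGD on independent data by a factor of order $\tau^{1/2}$, $\tau^{1/3}$ or $1$. The factor is decided by how close the step size may come to the stability threshold and by whether the schedule sees the labels. The lower bounds use only (3), so they hold for any covariate process with such increments. The upper bounds rely on isotropic innovations, and we leave anisotropic chains open.

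## Broader Impact

This work is theoretical, and its constants are not optimized. It suggests tuning the step size separately for each replay scheme when comparing schemes, since the benefit of prioritization can be confined to a narrow range of step sizes.

## A Lower Bounds: Proofs

**Lemma 1.** Let $k\ge1$ be a power of two, and let $g\sim\mathcal N(0,I)$ be independent of the chain. There is a random vector $z$ such that

$$\max_{t\le T}|\langle x_t,z\rangle|\le12\sqrt{k/\tau}\quad\text{almost surely},\qquad\mathbb E\|g-z\|^2\le C_1\lceil T/k\rceil,$$

where $C_1\ge1$ is universal.

*Proof of Theorem 2.* The component of $g$ orthogonal to all the samples is unchanged. Hence $d-T\le d/2$, which is the first claim.

Let $d_0\ge8C_1$, and let $k$ be the power of two in $[8C_1T/d,\,16C_1T/d)$. Then $k\geq 1$ and $C_1\lceil T/k\rceil\le d/4$. With $h=\sum_t\mu_tx_t$ and $z$ from Lemma 1,

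$$\|g+h\|^2=\|g\|^2+2\langle z,h\rangle+2\langle g-z,h\rangle+\|h\|^2\ge\|g\|^2-2|\langle z,h\rangle|-\|g-z\|^2.$$

Taking expectations gives

$$\frac d2\ge d-24\sqrt{k/\tau}\;\mathbb E\sum_t|\mu_t|-\frac d4.$$

The second claim follows because $k\le16C_1T/d$. ∎

To prove Lemma 1 we use two published facts.

- **Šidák's inequality [16].** For a centered Gaussian vector $(Z_i)$ and positive $\lambda_i$, we have $\mathbb P(|Z_i|\le\lambda_i\text{ for all }i)\ge\prod_i\mathbb P(|Z_i|\le\lambda_i)$.
- **Talagrand's inequality [17].** A standard Gaussian measure $\mathsf N$ satisfies $W_2^2(\nu,\mathsf N)\le2\,\mathrm{KL}(\nu\|\mathsf N)$ for every probability measure $\nu$. Taking $\nu=\mathsf N(\cdot\mid\mathcal K)$ gives $\int\mathrm{dist}(\cdot,\mathcal K)^2\,d\mathsf N\le2\log(1/\mathsf N(\mathcal K))$.

Combining chaining with Šidák's inequality is a known small-ball method [18], and projecting a Gaussian vector onto a convex set is used in [19]. The lemma is a finite-dimensional analogue of the taut-string energy estimate in [20].

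*Proof of Lemma 1.* Let $m=\lceil T/k\rceil$, and extend the chain to time $mk$. Call $t\le mk$ an *anchor* if $k$ divides $t-1$. Otherwise, let $2^l<k$ be the largest power of two dividing $t-1$. Call $l=l(t)$ the *level* of $t$, and put $b_t=x_t-x_{t-2^l}$. At most $mk2^{-l}$ indices have level $l$. Every $x_t$ is the sum of one anchor vector and at most one $b_s$ from each level.

Let $V$ be the orthogonal complement of the $m$ anchor vectors. Define

$$\lambda_l=\sqrt{k/\tau}\,(2^l/k)^{1/8},\qquad\mathcal K=\{z\in V:\ |\langle b_t,z\rangle|\le\lambda_{l(t)}\text{ for all non-anchors }t\}.$$

Every $z\in\mathcal K$ satisfies $|\langle x_t,z\rangle|\le\sum_l\lambda_l\le12\sqrt{k/\tau}$.

For a standard normal $Z$, we have $-\log\mathbb P(|Z|\le1/s)\le Cs^4$ for all $s>0$. Indeed, the left side is continuous, vanishes faster than any power as $s\to0$, and grows logarithmically as $s\to\infty$. Let $\mathsf N_V$ be the standard Gaussian measure on $V$. Apply Šidák's inequality conditionally on the chain, and then (3):

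$$\mathbb E\log\frac1{\mathsf N_V(\mathcal K)}\le C\sum_{2^l<k}mk2^{-l}\,\frac{(2^l/\tau)^2}{\lambda_l^4}=Cm\sum_{2^l<k}(2^l/k)^{1/2}\le Cm.$$

Let $z$ be the point of $\mathcal K$ nearest to $g$. The component of $g$ in $V^\perp$ contributes at most $m$ to $\mathbb E\|g-z\|^2$. By Talagrand's inequality, the component in $V$ contributes at most $Cm$. ∎

## B Alternating Replay: Proofs

Put $\theta=\sqrt{k/\tau}\le1$ and $\phi=M\theta$. The hypothesis on $\gamma$ says that

$$\gamma\le M\theta^2\le3\gamma,\qquad\text{equivalently}\qquad M\gamma\le\phi^2\le3M\gamma.\tag{5}$$

We allow step sizes $\eta_s=2-\gamma_s$ with $\gamma\le\gamma_s\le\min(1,2\gamma)$.

### B.1 Dynamics of One Round

Consider the round on samples $t$ and $t'=t+k$. Write $x=x_t$ and $x'=x_{t'}$. Let $u$ and $u_+$ be the errors before and after the round, with norms $R$ and $R_+$. Define

$$a=|\langle x,u\rangle|,\quad a_+=|\langle x',u_+\rangle|,\quad b=|\langle x'-x,u\rangle|,\quad\Delta=\|x'-x\|,\quad\nu=\max_{i\in\{t,t'\}}\frac{|\xi_i|}{\|X_i\|}.$$

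Each residual differs from the corresponding inner product with the error by at most $\nu$.

After $s$ updates, $0\le s\le M$, let $\alpha_s$ be the residual of the sample whose turn is next, and let $\beta_s$ be the residual of the other sample. By (4),

$$\alpha_{s+1}=\beta_s-\eta_s\langle x,x'\rangle\alpha_s,\qquad\beta_{s+1}=(1-\eta_s)\alpha_s.$$

Set $y_s=\pm(-1)^s\alpha_s$ and $m_s=\pm(-1)^s(\alpha_s-\beta_s)$, with one common sign chosen so that $y_0\ge0$. Put $h_s=\eta_s\Delta^2/2\le\Delta^2$. Then

$$m_{s+1}=m_s-h_sy_s,\qquad y_{s+1}=(1-\gamma_s)y_s+m_{s+1}.$$

Summing these relations gives

$$y_s=y_0+sm_0-\sum_{i<s}\big(\gamma_i+(s-i)h_i\big)y_i.\tag{6}$$

For $s\le L$, the coefficients in the sum lie in $[0,q_L/L]$, where $q_L=2L\gamma+L^2\Delta^2$.

Let $S=\sum_{s<M}y_s^2$. Update $s$ changes the squared error by at most

$$-\eta_s\gamma_sy_s^2+4\nu|y_s|\le-\tfrac12\gamma y_s^2+8\nu^2/\gamma.$$

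Summing and using (5),

$$R_+^2-R^2\le-\tfrac12\gamma S+24\nu^2/\theta^2.\tag{7}$$

**Lemma 2 (Either order).** For $2\le L\le M$,

$$S\ge\frac{L(y_0^2+L^2m_0^2)}{24(1+q_L)^2}.$$

*Proof.* An $L\times L$ matrix with entries in $[0,q_L/L]$ has operator norm at most $q_L$. Hence (6) gives $\sum_{s<L}(y_0+sm_0)^2\le(1+q_L)^2S$.

With $\bar y=y_0+\frac{L-1}2m_0$, the left side equals $L\bar y^2+\frac{L(L^2-1)}{12}m_0^2$, which is at least $L(\bar y^2+L^2m_0^2/16)$. Now use $y_0^2\le2\bar y^2+L^2m_0^2/2$. ∎

**Lemma 3 (Larger residual first).** In the prioritized version, with $q=q_M$ and $[v]_+=\max(v,0)$,

$$a_+\ge[1-2q]_+\big(a+\tfrac12Mb\big)-2M\nu,\qquad S\ge\tfrac12M[1-q]_+^2\,a^2-M\nu^2.$$

*Proof.* The priority rule gives $m_0\ge0$ and $y_0\ge a-\nu$. Also $m_0\ge b-2\nu$. The sequence $\ell_s=y_0+sm_0$ is nonnegative and nondecreasing. If $q\le1$, induction in (6) gives $(1-q)\ell_s\le y_s\le\ell_s$ for $s\le M$. Thus in all cases $|y_s|\ge[1-q]_+\ell_s$. The bound on $S$ follows from $y_0^2\ge a^2/2-\nu^2$.

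The two final residuals have absolute values $|y_M|$ and $(1-\gamma_{M-1})|y_{M-1}|$. Since $\gamma_{M-1}\le q$ and $M-1\ge M/2$, both are at least $[1-2q]_+(y_0+Mm_0/2)$. Passing from residuals to $a,b,a_+$ costs at most $(M+2)\nu\le2M\nu$. ∎

### B.2 The New Sample

Let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on all data up to time $t$. These data determine $u$.

**Lemma 4.** If $X_t$ is typical, then $\mathbb E_t\Delta^2\le36\theta^2$. Moreover, there is an event $\mathcal G$ such that

$$\mathbb P_t(\mathcal G)\ge\tfrac13,\qquad\Delta\le10\theta\ \text{ on }\mathcal G,\qquad\mathbb E_t[b\mathbf 1_{\mathcal G}]\ge\frac{\theta\sqrt{R^2-a^2}}{50\sqrt d}.$$

*Proof.* Write $X_{t'}=\rho^kX_t+\sqrt{1-\rho^{2k}}\,G$. By (1), $\Delta\le2\theta(1+2\|G\|)$, which gives the moment bound.

Let $G_\perp$ be the projection of $G$ on $x^\perp$, and put $\mathcal G=\{\|G\|\le2,\ \|G_\perp\|\ge\frac12\}$. By (2) and Markov's inequality, $\mathbb P_t(\mathcal G)\ge1-\frac14-\frac25\ge\frac13$. On $\mathcal G$ we have $\Delta\le10\theta$.

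Write $x'=x\cos\vartheta+e\sin\vartheta$, where $e=G_\perp/\|G_\perp\|$. The vector $e$ is uniform on the unit sphere of $x^\perp$ and independent of $(\vartheta,\mathbf 1_{\mathcal G})$. On $\mathcal G$ we have $\|X_{t'}\|\le4$, so $\sin\vartheta\ge\theta/(8\sqrt2)\ge\theta/12$. Since $e$ is symmetric, averaging over it gives

$$\mathbb E_e\,b\ge\sin\vartheta\;\mathbb E_e|\langle e,u\rangle|\ge\sin\vartheta\,\sqrt{\tfrac2{\pi d}}\,\sqrt{R^2-a^2}.$$

The last claim follows because $\sqrt{2/\pi}/36\ge1/50$. ∎

### B.3 Proof of Theorem 3

We find $\kappa\in[0,\frac12]$ such that the potential $V=R^2-\kappa Ra$ and its next value $V_+=R_+^2-\kappa R_+a_+$ satisfy

$$\mathbb E_tV_+\le(1-c/d)V+C\,\mathbb E_t\nu^2/\theta^2\quad\text{whenever }X_t\text{ is typical}.\tag{8}$$

Note that $R^2/2\le V\le R^2$.

**Case 1: $\phi\ge1/21$, either order.** Take $\kappa=0$. By (5), $M\gamma\ge c$, and on $\mathcal G$ we have $q_L\le302L\gamma$ for all $L\le M$. Apply Lemma 2 twice on $\mathcal G$.

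- With $L=M$, it gives $\gamma S\ge c(M/\gamma)m_0^2\ge cm_0^2/\theta^2$.
- With $L=\min(M,\lceil2/\gamma\rceil)$, for which $c\le L\gamma\le3$, it gives $\gamma S\ge cy_0^2$.

Since $a\le y_0+|m_0|+\nu$ and $b\le|m_0|+2\nu$,

$$\gamma S\ge c\,(a^2+b^2/\theta^2)\mathbf 1_{\mathcal G}-C\nu^2/\theta^2.$$

By Lemma 4 and Jensen's inequality, the first term has conditional mean at least $c\big(a^2+(R^2-a^2)/d\big)\ge cR^2/d$. Now (7) gives (8).

**Case 2: $d^{-1/2}\le\phi<1/21$, prioritized order.** Take $\kappa=c_1/(\phi\sqrt d)$ with $c_1=10^{-8}$. We have

$$V_+-V=(R_+^2-R^2)+\kappa(R-R_+)a_+-\kappa R(a_+-a).$$

If $R_+\ge R$, the middle term is nonpositive. Otherwise it is at most $(R-R_+)R_+\le\frac12(R^2-R_+^2)$. In both cases (7) gives

$$V_+-V\le-\tfrac14\gamma S+24\nu^2/\theta^2-\kappa R(a_+-a).\tag{9}$$

On $\mathcal G$ we have $q\le102\phi^2\le\frac14$. Also $\mathbb E_tq\le38\phi^2$. Lemmas 3 and 4, with $\phi^2/3\le M\gamma\le1$, therefore give

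$$\mathbb E_t[\gamma S]\ge\frac{\phi^2a^2}{32}-\mathbb E_t\nu^2.$$

Using also $\sqrt{R^2-a^2}\ge R-a$ and $d^{-1/2}\le\phi$, they give

$$\mathbb E_t[a_+-a]\ge-76\phi^2a+\frac{\phi(R-a)}{200\sqrt d}-2M\,\mathbb E_t\nu\ge\frac{\phi R}{200\sqrt d}-77\phi^2a-2M\,\mathbb E_t\nu.$$

Put $\bar R=R/\sqrt d$, so that $\kappa R=c_1\bar R/\phi$. Substituting in (9),

$$\mathbb E_tV_+-V\le-\frac{(\phi a)^2}{128}-\frac{c_1\bar R^2}{200}+77c_1\bar R\,\phi a+\frac{2c_1\bar R\,\mathbb E_t\nu}{\theta}+\frac{25\,\mathbb E_t\nu^2}{\theta^2}.$$

The third term is at most $(\phi a)^2/128+32\cdot77^2c_1^2\bar R^2$. The fourth is at most $c_1^2\bar R^2+\mathbb E_t\nu^2/\theta^2$. Since $(32\cdot77^2+1)c_1\le1/400$, the right side is at most $-c_1R^2/(400d)+26\,\mathbb E_t\nu^2/\theta^2$. This proves (8).

**Iteration.** The two cases cover both hypotheses of the theorem. Let $V_j$ be the potential before round $j$. Let $\mathcal E_j$ be the event that $X_{ik+1}$ is typical for all $0\le i<j$. The event $\mathcal E_{j+1}$ is determined at time $jk+1$, and $\mathbb E\nu^2\le3\sigma^2$ by (2). Hence

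$$\mathbb E[V_{j+1}\mathbf 1_{\mathcal E_{j+1}}]\le(1-c/d)\,\mathbb E[V_j\mathbf 1_{\mathcal E_j}]+C\sigma^2/\theta^2.$$

Iterate this inequality, use $R^2/2\le V\le R^2$, and take $\mathcal E=\mathcal E_J$. ∎

## C Riffle Replay: Proofs

Consider one block at scale $N\ge N_0$, starting at time $t$. Put $\theta=\sqrt{k/\tau}$, $\gamma=2-\eta=\eta/\omega$, $\lambda=|1-\eta|$ and $\bar\omega=\max(1,\omega)$. Since $K\tau^{1/3}\le k\le\tau/K$ and $k\le N$, we have $1/N\le\omega\le\tau/k^2\le k$. It follows that

$$\theta\bar\omega\le K^{-1/2},\qquad\omega k\theta^2=\frac kN,\qquad\gamma\ge\frac1k,\qquad1-\lambda=\frac\eta{\bar\omega}\ge\min\Big(\omega,\frac1\omega\Big)\ge\frac1N.\tag{10}$$

Let $X_{(0)},\dots,X_{(k-1)}$ be the covariates in replay order, with directions $p_s$ and noises $\xi_{(s)}$. Write $x=p_0=x_t$. Let $A_s=I-\eta p_sp_s^\top$ and $P_s=A_{k-1}\cdots A_s$, with $P_k=I$. The block maps the error $u$ to

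$$u_+=P_0u+n,\qquad n=\eta\sum_{s<k}\frac{\xi_{(s)}}{\|X_{(s)}\|}P_{s+1}p_s.\tag{11}$$

For a unit vector $p$, we have $A_sp=(1-\eta)p+\eta(p-\langle p_s,p\rangle p_s)$. Since $\|P_{s+1}\|\le1$, this gives $\|P_sp\|\le\lambda\|P_{s+1}p\|+\eta\|p-p_s\|$. Therefore

$$\|P_sp\|\le\lambda^{k-s}+\eta\sum_{i=s}^{k-1}\lambda^{i-s}\|p-p_i\|.\tag{12}$$

### C.1 The Bias Term

**Lemma 5.** If $K$ is large enough and $X_t$ is typical, then

$$Q:=\mathbb E_t[I-P_0^\top P_0]\succeq\frac{ck}{Nd}\,I.$$

*Proof.* No constant in this proof depends on $K$. Let $\Pi=I-xx^\top$. The conditional law of the block's covariates is invariant under orthogonal maps fixing $x$. Hence $Q=q_1xx^\top+q_2\Pi$ for scalars $q_1,q_2$, which we bound separately.

*The direction $x$.* By (1), (10), (12) and Minkowski's inequality,

$$(\mathbb E_t\|P_0x\|^2)^{1/2}\le\lambda^k+C\theta\bar\omega(1-\lambda^k)\le1-\tfrac12(1-\lambda^k)$$

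for large $K$. As $1-\lambda^k\ge k/(2N)$, we get $q_1\ge k/(4N)$.

*The orthogonal directions.* For any $u$, let $\alpha_s=\langle p_s,A_{s-1}\cdots A_0u\rangle$. Let $H_{si}=\frac12\|p_s-p_i\|^2$. Then

$$\|u\|^2-\|P_0u\|^2=\eta\gamma\|\alpha\|^2,\qquad\langle p_s,u\rangle=\alpha_s+\eta\sum_{i<s}(1-H_{si})\alpha_i.\tag{13}$$

We test the second identity against a tapered alternating sequence. Define

$$W_s=(-1)^s\Big(1-\frac sk\Big),\qquad v_s=W_s-W_{s+1}=(-1)^s\Big(2-\frac{2s+1}k\Big),\qquad z=\sum_{s<k}v_sp_s.$$

Since $\sum_{i<s<k}v_s=W_{i+1}$, we obtain

$$\langle z,u\rangle=\langle\zeta,\alpha\rangle,\qquad\zeta_i=(W_i+W_{i+1})-\gamma W_{i+1}-\eta\sum_{s>i}v_sH_{si}.\tag{14}$$

We show that, with constant probability, $\zeta$ is short and $\Pi z$ is long.

Let $D_s=\|X_{(s)}-X_t\|/\|X_t\|$ and $D=(\frac1k\sum_sD_s^4)^{1/4}$. By (1), $\|p_s-x\|\le2D_s$ and $\mathbb E_tD^4\le C\theta^4$. Fix $C_2$ so that $D\le C_2\theta$ with conditional probability at least $9/10$.

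We have $H_{si}\le4(D_s^2+D_i^2)$, so $\|H\|_F\le8kD^2$. Also $\|v\|\le2\sqrt k$ and $|W_i+W_{i+1}|=1/k$. By (10), $\eta k\theta^2\le\gamma$. Thus, when $D\le C_2\theta$,

$$\|\zeta\|\le\sqrt k\,\big(1/k+\gamma+16\eta kD^2\big)\le C\gamma\sqrt k.\tag{15}$$

Next let $Z=\Pi\sum_sv_sX_{(s)}$. This is a linear combination of the vectors $\Pi G_{t+j}$, $1\le j<k$, with deterministic coefficients. Its conditional law is that of $\varsigma G_\perp$, where $\varsigma^2$ is the sum of the squared coefficients.

Every sample in the second half of the block has negative weight, and the first $k/4$ of them have weight at most $-1$. Also $\rho^k\ge\frac12$, and $8$ divides $k$ when $K\ge8$. For each of the $k/8$ indices $j\in[k/2,5k/8)$, the coefficient of $\Pi G_{t+j}$ therefore has absolute value at least $\epsilon k/16$. Hence $\varsigma\ge k\theta/46$. By (2), $\|Z\|\ge k\theta/92$ with conditional probability at least $3/5$.

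Finally,

$$\Big\|\Pi z-\frac Z{\|X_t\|}\Big\|=\Big\|\sum_sv_s\Big(1-\frac{\|X_{(s)}\|}{\|X_t\|}\Big)\Pi p_s\Big\|\le4\sum_sD_s^2\le4kD^2.$$

So for large $K$, with conditional probability at least $\frac12$, both (15) and

$$\|\Pi z\|\ge k\theta/184-4C_2^2k\theta^2\ge k\theta/200$$

hold. On this event, (13)–(15) and Cauchy–Schwarz give $I-P_0^\top P_0\succeq(c\omega/k)zz^\top$. Outside it, $I-P_0^\top P_0\succeq0$. Therefore

$$(d-1)q_2=\mathrm{Tr}(\Pi Q)\ge c\,\omega k\theta^2=ck/N.\qquad∎$$

### C.2 The Variance Term

From now on $K$ is fixed.

**Lemma 6.** $\displaystyle\mathbb E\|n\|^2\le C\sigma^2\,\frac kN\Big(\frac\tau{N^2}+\frac1N\Big)$.

*Proof.* By independence of the noises, Cauchy–Schwarz and (2),

$$\mathbb E\|n\|^2\le C\sigma^2\eta^2\sum_{s<k}\big(\mathbb E\|P_{s+1}p_s\|^4\big)^{1/2}.$$

If $k<N$, then $k=k_1\ge\tau/(2K)$. Bounding each summand by 1 and using $\eta\le2\omega$ gives $\mathbb E\|n\|^2\le C\sigma^2\omega^2k\le C\sigma^2k/N^2$.

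If $k=N$, then (3) and (12) bound the $s$-th summand by $C(\lambda^{2(k-1-s)}+\theta^2\bar\omega^2)$. We have $\eta^2/(1-\lambda^2)=\omega$ and $\eta\bar\omega\le2\omega$. Thus

$$\mathbb E\|n\|^2\le C\sigma^2(\omega+k\theta^2\omega^2)\le C\sigma^2\omega=C\sigma^2\tau/N^2.\qquad∎$$

### C.3 Proof of Theorem 4

Let $\mathcal E$ be the event that the first covariate of every block is typical. As in Appendix B.3, we track the expectation $e$ of the squared error times the indicator that this has held for all blocks so far.

The noises of a block are centered and independent of the chain and of the incoming error. The cross term in (11) therefore vanishes. By Lemmas 5 and 6, processing $m$ samples at scale $N$ replaces $e$ by at most

$$\exp\Big(-\frac{cm}{Nd}\Big)\,e+F(N),\qquad F(N)=C\sigma^2d\Big(\frac\tau{N^2}+\frac1N\Big).$$

Let $e_i$ be the value after the stage at scale $N_i$. Since $N_0\le2K\tau^{1/3}$,

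$$e_0\le B+F(N_0),\qquad B=2\exp\Big(-\frac{cT}{d\tau^{1/3}}\Big)\|w_0-w^*\|^2.$$

Choose $A$ large enough that $e_i\le e_{i-1}/8+F(N_i)$ for $i\ge1$. Since $F(N_{i-1})\le4F(N_i)$, induction gives $e_i\le B+2F(N_i)$.

Let $i_*\ge0$ be the last stage. The stopping rule gives $4AdN_{i_*}>T/2$. Hence

$$F(N_{i_*})\le C\sigma^2d\Big(\frac{\tau d^2}{T^2}+\frac dT\Big).$$

Dividing by $d$ completes the proof. ∎
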